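# Simplex gradient estimates for nonsmooth functions without the least squares residual

Claude

*Autonomous unpublished manuscript*

For a locally Lipschitz function, limits of the overdetermined simplex gradients computed in a direct search method are known to bound Clarke directional derivatives from below, up to a least squares residual of unknown sign. We determine exactly for which sample geometries this residual can be deleted. The answer is a finite test on the lines parallel to the direction considered, and for unsuccessful iterations we also find the best constant in the resulting inequality. We then classify poll sets that pass the test in all their directions. A positive basis does so at unsuccessful iterations if and only if it is a direct sum of minimal positive bases. A spanning set of distinct nonzero vectors does so without any assumption on the iterations if and only if it is a direct sum of one-dimensional sets and linear images of root systems. Finally, for the standard positive bases of mesh adaptive direct search, with uniformly poised poll sets and dense refining directions, some convex combination of limits of simplex gradients is a Clarke subgradient.

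*Keywords:* derivative-free optimization; simplex gradients; nonsmooth analysis; direct search; positive bases; root systems.

## 1. Introduction

A directional direct search method evaluates a function $f:\mathbb R^n\to\mathbb R$ at poll points around the current iterate. Fitting a linear model to these values gives a simplex gradient at no further cost in evaluations. Custódio, Dennis & Vicente (2008) studied what such vectors reveal when $f$ is only Lipschitz continuous near the limit $x_*$ of a refining subsequence. For overdetermined, uniformly poised sample sets and a refining direction $v$ of the sampled directions, their Theorem 3.3 provides a limit point $g$ of the simplex gradients with

$$f^\circ(x_*;v)\ \ge\ g^{\mathrm T}v+\limsup_k r_k. \tag{1.1}$$

Here $f^\circ$ is the Clarke derivative and $r_k$ is a scaled component of the least squares residual. Their Theorem 3.5 gives $g=\nabla f(x_*)$ under strict differentiability. Without that assumption the sign of the last term in (1.1) is not controlled, and the authors identify this term as the difficulty in the Lipschitz case.

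Most later work on the accuracy of simplex gradients assumes smoothness (Regis, 2015; Hare *et al.*, 2022). For nonsmooth functions, approximate subgradients have been obtained from specially scaled sample points (Bagirov *et al.*, 2008), from randomization (Kiwiel, 2010) and from the smooth pieces of a maximum (Hare & Nutini, 2013). The closest result that we know is due to Khan & Yuan (2020). They proved that centred coordinate differences at a fixed point converge to a Clarke subgradient when $n=2$ and $f$ is locally Lipschitz and directionally differentiable, and that this fails for $n=3$. Like theirs, our argument compares function values along parallel lines. We allow any dimension, moving centres and arbitrary locally Lipschitz functions.

Our goal is to decide when

$$f^\circ(x_*;v)\ \ge\ g^{\mathrm T}v \tag{1.2}$$

holds for all such functions. The proof of (1.1) does not use the fact that the iterations are unsuccessful, so the question has two versions, with and without that information. We give a necessary and sufficient condition for each. The condition for the second version resembles the trigonometric $\vee$-conditions of Feigin (2009), which arose in integrable systems and have many weighted solutions. We show that, for ordinary least squares on distinct points, it forces reflection symmetry.

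The paper is organized as follows. Section 2 introduces the geometric quantities that we need. In Section 3 we describe the possible limits of simplex gradients, prove the estimates that replace (1.1) and show that the conditions for (1.2) are necessary. The two classification theorems are proved in Section 4. Section 5 applies the results to generalized pattern search (GPS) and mesh adaptive direct search (MADS), and Section 6 contains concluding remarks.

## 2. Simplex gradients and balanced directions

Let $S=[s^1\ \cdots\ s^q]$ have rank $n$, and let $\delta$ have components $f(x+s^j)-f(x)$. The simplex gradient at $x$ is the least squares solution of $S^{\mathrm T}g=\delta$, namely

$$\nabla_s f(x)=(SS^{\mathrm T})^{-1}S\delta .$$

With $\Delta=\max_j\|s^j\|$, the sample set is called $\Lambda$-poised if the smallest singular value of $S/\Delta$ is at least $1/\Lambda$.

The limiting shape of the sample sets will be a matrix $W=[w_1\ \cdots\ w_q]$ of rank $n$. We associate with it

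$$M=WW^{\mathrm T},\qquad \langle x,y\rangle=x^{\mathrm T}M^{-1}y .$$

Fix $v\ne0$ and decompose each $x\in\mathbb R^n$ as

$$x=\Pi x+\tau(x)v,\qquad \tau(x)=\frac{\langle x,v\rangle}{\langle v,v\rangle}.$$

Put $\tau_j=\tau(w_j)$ and $T=\sum_j\tau_j^2$. From $\sum_j\langle w_j,v\rangle w_j=v$ we obtain $T=1/\langle v,v\rangle$ and $\sum_j\tau_j\Pi w_j=0$. In particular,

$$(M^{-1}Wu)^{\mathrm T}v=\frac1T\sum_{j=1}^q\tau_ju_j\qquad\text{for all }u\in\mathbb R^q. \tag{2.1}$$

We now group the columns according to the line parallel to $v$ on which they lie. Let

$$\mathcal P=\{\Pi w_1,\dots,\Pi w_q\}\setminus\{0\},\qquad J_p=\{j:\Pi w_j=p\},\qquad \sigma_p=\frac1T\sum_{j\in J_p}\tau_j .$$

The possibly empty set $J_0$ corresponds to the line through the origin. Note that

$$\sum_{p\in\mathcal P}\sigma_p\,p=0. \tag{2.2}$$

We say that $W$ is *balanced along* $v$ if $\sigma_p=0$ for all $p\in\mathcal P$, and *subbalanced along* $v$ if $\sigma_p\le0$ for all $p\in\mathcal P$. In the latter case, writing $t_+=\max\{t,0\}$, we define

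$$c_0=\sum_{j\in J_0}(\tau_j)_+^2,\qquad c_p=\max_{b\in\mathbb R}\sum_{j\in J_p}\tau_j(\tau_j-b)_+\quad(p\in\mathcal P),$$

$$\rho(W,v)=\frac1T\Big(c_0+\sum_{p\in\mathcal P}c_p\Big). \tag{2.3}$$

**LEMMA 2.1** If $W$ is subbalanced along $v$, the maxima above are attained and $0\le\rho(W,v)\le1$. If $W$ is balanced along $v$, then

$$\rho(W,v)=1-\frac1T\sum_{j\in J_0,\ \tau_j<0}\tau_j^2 .$$

*Proof.* Fix $p\in\mathcal P$ and let all sums run over $J_p$. The function $\phi(b)=\sum\tau_j(\tau_j-b)_+$ is piecewise linear and vanishes for large $b$. For $b\ge0$ it is at most $\sum\tau_j^2$. For $b<0$, comparing term by term gives

$$\phi(b)\le\sum\tau_j(\tau_j-b)=\sum\tau_j^2-bT\sigma_p\le\sum\tau_j^2 .$$

Hence $\phi$ attains its maximum, and $0\le c_p\le\sum\tau_j^2$. If $\sigma_p=0$, the upper bound is attained for $b\le\min\tau_j$. Both assertions follow. □

## 3. Limits of simplex gradients of nonsmooth functions

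For $f$ Lipschitz continuous near $x_*$, the Clarke derivative

$$f^\circ(x_*;v)=\limsup_{y\to x_*,\ t\downarrow0}\frac{f(y+tv)-f(y)}{t}$$

is the support function of the compact convex subdifferential $\partial f(x_*)$. This set is the convex hull of the limits of gradients $\nabla f(y)$ as $y\to x_*$, and the points $y$ may be required to avoid any given null set (Clarke, 1983, Theorem 2.5.1).

We call $\{(x_k,S_k)\}$ a *sampling sequence with limit* $(x_*,W)$ if $W$ has rank $n$, $x_k\to x_*$, and $S_k/t_k\to W$ for some positive numbers $t_k\to0$. It is *unsuccessful* if the vectors of differences satisfy $\delta_k\ge0$ for all $k$.

This covers the setting of (1.1). A direct search method polls the points $x_k+\alpha_kd$, $d\in D_k$, where $D_k$ is a positive spanning set. A refining subsequence consists of unsuccessful iterations with $\alpha_k\to0$, and we take it to converge to $x_*$. As in GPS and MADS, we assume that the poll steps tend to zero along it. Let $S_k=\alpha_kE_k$ with $E_k\subseteq D_k$, and suppose that these sample sets have rank $n$, are $\Lambda$-poised and have bounded cardinality. Every subsequence then has a further subsequence on which $|E_k|$ is constant and $S_k/\Delta_k$ converges to a matrix of rank $n$. This is an unsuccessful sampling sequence.

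A refining direction is a limit point $v$ of vectors $d_k/\|d_k\|$, $d_k\in D_k$, along the refining subsequence. It satisfies $f^\circ(x_*;v)\ge0$, because the corresponding difference quotients are nonnegative (Audet & Dennis, 2002, 2006).

Our examples all use the sampling sequence

$$x_k=0,\qquad S_k=2^{-k}W. \tag{3.1}$$

It is unsuccessful whenever $f\ge0=f(0)$. If in addition $W$ is a positive spanning set, (3.1) is the actual run of the method that starts at the origin, polls along $W$ and halves the step after each failure.

### 3.1 *The possible limit points*

The first result lets us prescribe the sampled values and the subdifferential at the same time.

**LEMMA 3.1** Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $F$ be Lipschitz continuous, with $F(0)=0$ and $\nabla F\in K$ almost everywhere. There is a Lipschitz function $f$, with $f(0)=0$ and $\partial f(0)=K$, whose simplex gradients along (3.1) have $M^{-1}\sum_jF(w_j)w_j$ as a limit point. If $0\in K$ and $F\ge0$, one can take $f\ge0$.

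*Proof.* Let $h$ be the support function of $K$ and $L=\max_{s\in K}\|s\|$. For $m\ge1$ put $k_m=10m^2$, $F_m(x)=2^{-k_m}F(2^{k_m}x)$ and

$$\chi_m(x)=\min\Big\{1,\Big(2-\frac{|k_m+\log_2\|x\||}{m}\Big)_+\Big\},\qquad \chi_m(0)=0 .$$

The supports of the $\chi_m$ are disjoint closed annuli shrinking to the origin. Define

$$f=h+\sum_{m\ge1}\chi_m(F_m-h).$$

Almost everywhere on the $m$th annulus,

$$\nabla f=(1-\chi_m)\nabla h+\chi_m\nabla F_m+(F_m-h)\nabla\chi_m .$$

The first two terms sum to a point of $K$. The third has norm at most $3L/m$, since $|F_m-h|\le2L\|x\|$ and $\|\nabla\chi_m\|\le1/(m\|x\|\ln2)$. Outside the annuli $f=h$, and $|f(x)|\le L\|x\|$ everywhere. Thus $f$ is Lipschitz continuous and $\partial f(0)\subseteq K$.

For each $v$ we have $f(tv)=th(v)$ for arbitrarily small $t>0$. Hence $f^\circ(0;v)\ge h(v)$, and $\partial f(0)=K$.

For large $m$ and all $j$ we have $f(2^{-k_m}w_j)=2^{-k_m}F(w_j)$, which gives the required limit point. Finally, $0\in K$ implies $h\ge0$, so $f\ge0$ if $F\ge0$. □

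**THEOREM 3.2** Let $f$ be Lipschitz continuous near $x_*$ and put $h=f^\circ(x_*;\cdot)$. Along a sampling sequence with limit $(x_*,W)$ the simplex gradients are bounded, and every limit point has the form $g=M^{-1}Wu$, where

$$u_i-u_j\le h(w_i-w_j),\qquad 0\le i,j\le q, \tag{3.2}$$

with $u_0=0$ and $w_0=0$. If the sequence is unsuccessful, then also $u\ge0$.

Conversely, let $h$ be the support function of a nonempty compact convex set $K$, and let $u$ satisfy (3.2). Then $M^{-1}Wu$ is a limit point along (3.1) for some Lipschitz function with $\partial f(0)=K$. If $u\ge0$ and $0\in K$, one can take $f\ge0=f(0)$.

*Proof.* The vectors $\delta_k/t_k$ are bounded by Lipschitz continuity. Since $W$ has rank $n$, the simplex gradients are bounded, and each limit point equals $M^{-1}Wu$ for a limit point $u$ of $\delta_k/t_k$. Put $s_k^0=0$ and $y_k=x_k+s_k^j$. Then $x_k+s_k^i=y_k+t_k(w_i-w_j)+o(t_k)$, so along the relevant subsequence

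$$u_i-u_j=\lim\frac{f(y_k+t_k(w_i-w_j))-f(y_k)}{t_k}\le h(w_i-w_j).$$

Clearly $\delta_k\ge0$ implies $u\ge0$.

For the converse we use the extension formula of McShane (1934) in the form $F(x)=\min_{0\le j\le q}\{u_j+h(x-w_j)\}$. By (3.2) and the subadditivity of $h$,

$$F(w_j)=u_j\quad(0\le j\le q),\qquad F(x)-F(y)\le h(x-y)\quad(x,y\in\mathbb R^n). \tag{3.3}$$

If $u\ge0$ and $0\in K$, we replace $F$ by $F_+$, which also satisfies (3.3). The gradients of $F$ lie in $K$, so Lemma 3.1 applies. □

### 3.2 *Estimates for the Clarke derivative*

We can now replace the residual in (1.1) by a term that depends only on $W$ and $\partial f(x_*)$, and that vanishes for balanced directions.

**THEOREM 3.3** Let $f$ be Lipschitz continuous near $x_*$, let $g$ be any limit point of the simplex gradients along a sampling sequence with limit $(x_*,W)$, and let $v\ne0$.

(a) One has

$$g^{\mathrm T}v\le f^\circ(x_*;v)+\sum_{p\in\mathcal P}f^\circ(x_*;\sigma_p\,p). \tag{3.4}$$

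In particular, (1.2) holds if $W$ is balanced along $v$.

(b) Suppose that the sequence is unsuccessful and that $f^\circ(x_*;v)\ge0$, as is the case for a refining direction. If $W$ is subbalanced along $v$, then

$$g^{\mathrm T}v\le\rho(W,v)\,f^\circ(x_*;v)\le f^\circ(x_*;v). \tag{3.5}$$

*Proof.* Take $h$ and $u$ from Theorem 3.2.

(a) Let $F$ satisfy (3.3). Considering the two possible signs of $t$ and of $\sigma$ gives

$$t\,[F(p+tv)-F(p)]\le t^2h(v),\qquad \sigma F(p)\le h(\sigma p)$$

for all real $t,\sigma$. Therefore, by (2.1) and $F(0)=0$,

$$g^{\mathrm T}v=\frac1T\sum_j\tau_j\,[F(\Pi w_j+\tau_jv)-F(\Pi w_j)]+\sum_{p\in\mathcal P}\sigma_pF(p)\le h(v)+\sum_{p\in\mathcal P}h(\sigma_pp).$$

(b) Choose $c>h(v)\ge0$ and put $a_j=u_j/c\ge0$. If $j\in J_0$ and $\tau_j>0$, then (3.2) gives $a_j\le\tau_j$. Hence $\sum_{j\in J_0}\tau_ja_j\le c_0$.

We claim that $\sum_{j\in J_p}\tau_ja_j\le c_p$ for every $p\in\mathcal P$. This is clear if no $\tau_j$, $j\in J_p$, is positive. Otherwise let

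$$b=\min\{\tau_j-a_j: j\in J_p,\ \tau_j>0\},$$

and let $i$ be an index attaining the minimum. Consider $j\in J_p$. If $\tau_j>0$, then $a_j\le(\tau_j-b)_+$. If $\tau_j<0$, then $w_i-w_j=(\tau_i-\tau_j)v$ is a positive multiple of $v$, and (3.2) yields

$$a_j\ge a_i-(\tau_i-\tau_j)=\tau_j-b .$$

Since $a_j\ge0$, this gives $a_j\ge(\tau_j-b)_+$. In all cases $\tau_ja_j\le\tau_j(\tau_j-b)_+$, which proves the claim.

Summing over the lines and using (2.1), we get $g^{\mathrm T}v\le c\,\rho(W,v)$. It remains to let $c\downarrow h(v)$ and apply Lemma 2.1. □

If $f$ is strictly differentiable at $x_*$, then $f^\circ(x_*;\cdot)$ is linear and the sum in (3.4) is zero by (2.2). As $v$ is arbitrary, $g=\nabla f(x_*)$. Thus part (a) contains Theorem 3.5 of Custódio *et al.* (2008).

The next theorem shows that neither geometric condition can be weakened and that the constant in (3.5) is optimal.

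**THEOREM 3.4** Let $W$ have rank $n$, let $v\ne0$, and consider the sequence (3.1).

(a) If $W$ is not balanced along $v$, there are a Lipschitz function $f$ and a limit point $g$ of its simplex gradients with $f^\circ(0;v)=0<g^{\mathrm T}v$. If $W$ is not subbalanced along $v$, one can also arrange that $f\ge0=f(0)$.

(b) If $W$ is subbalanced along $v$, there are a Lipschitz function $f\ge0=f(0)$ and a limit point $g$ with $f^\circ(0;v)=1$ and $g^{\mathrm T}v=\rho(W,v)$.

*Proof.* For $p\in\mathcal P\cup\{0\}$ let $\psi_p(x)=(1-\|\Pi x-p\|/r)_+$, with $r>0$ so small that these functions have disjoint supports. They are constant on lines parallel to $v$.

(a) Choose $p\in\mathcal P$ with $\sigma_p\ne0$, and with $\sigma_p>0$ if possible. Apply Lemma 3.1 to

$$F=\operatorname{sign}(\sigma_p)\,\psi_p,\qquad K=\{s:s^{\mathrm T}v=0,\ \|s\|\le L\},$$

where $L$ is a Lipschitz constant of $F$. Then $f^\circ(0;v)=0$, and (2.1) gives $g^{\mathrm T}v=|\sigma_p|$.

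(b) Let $b_p$ attain the maximum defining $c_p$, and let $b_0=0$. Put

$$F(x)=\sum_{p\in\mathcal P\cup\{0\}}\psi_p(x)\min\{(\tau(x)-b_p)_+,\,C\},$$

where $C>0$ exceeds all the numbers $\tau_j-b_p$. This function is nonnegative and Lipschitz continuous, $F(0)=0$, and $\nabla F^{\mathrm T}v\le1$ almost everywhere. Apply Lemma 3.1 with $K=\{s:s^{\mathrm T}v\le1,\ \|s\|\le L\}$, where $L\ge1/\|v\|$ is a Lipschitz constant of $F$. Then $f^\circ(0;v)=1$, and (2.1) gives $g^{\mathrm T}v=\rho(W,v)$. □

For unsuccessful sequences with $f^\circ(x_*;v)\ge0$ there is therefore a dichotomy. Given $W$ and $v$, either $g^{\mathrm T}v\le c\,f^\circ(x_*;v)$ always holds with some $c\le1$, or there is no constant $c$ for which it always holds.

## 4. Poll sets for which the residual can be deleted

Let $D$ be a finite set of distinct nonzero vectors spanning $\mathbb R^n$. We identify it with the matrix having these columns and use the inner product of Section 2 with $W=D$.

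We call $D$ *residual-free* if (1.2) holds for every $v\in D$, every $f$ Lipschitz continuous near $x_*$, and every limit point $g$ along a sampling sequence with limit $(x_*,D)$. It is *residual-free at unsuccessful iterations* if this is required only of unsuccessful sequences. For such sequences Theorem 3.2 gives $f^\circ(x_*;d_j)\ge u_j\ge0$. By Theorems 3.3 and 3.4, the first property holds exactly when $D$ is balanced along each of its elements, and the second exactly when $D$ is subbalanced along each of them.

We say that $D$ is the *direct sum* of subsets that partition it if $\mathbb R^n$ is the direct sum of their spans.

### 4.1 *Positive bases*

A positive basis is a positive spanning set in which no vector is a nonnegative combination of the others (Davis, 1954). A positive basis of an $r$-dimensional space is called minimal if it has $r+1$ elements. Equivalently, its vectors satisfy just one linear relation up to scaling, and the coefficients of that relation can all be taken positive.

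**THEOREM 4.1** Let $D$ be a positive basis of $\mathbb R^n$ and $P=D^{\mathrm T}(DD^{\mathrm T})^{-1}D$. The following are equivalent.

(i) $D$ is residual-free at unsuccessful iterations.

(ii) $P_{ij}\le0$ whenever $i\ne j$.

(iii) $D$ is a direct sum of minimal positive bases of subspaces.

In this case

$$\rho(D,d_i)=P_{ii}=1-\lambda_i^2/\|\lambda\|^2<1,$$

where $\lambda$ is the positive relation in the summand containing $d_i$. Otherwise (1.2) fails along (3.1), for some $v\in D$, for a convex function $f(x)=(a^{\mathrm T}x)_+$.

*Proof.* Fix $j$. By Farkas' lemma there is $a$ with $a^{\mathrm T}d_j=1$ and $a^{\mathrm T}d_i\le0$ for $i\ne j$. For $f(x)=(a^{\mathrm T}x)_+$, every simplex gradient along (3.1) equals $g=M^{-1}d_j$. For $i\ne j$ we have $g^{\mathrm T}d_i=P_{ij}$ and $f^\circ(0;d_i)=0$. This proves (i)$\Rightarrow$(ii) and supplies the convex counterexample when (ii) fails.

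Assume (ii) and take $v=d_i$. Then $\tau_i=1$, $\tau_j\le0$ for $j\ne i$, and $T=1/P_{ii}$. So $D$ is subbalanced along $d_i$, with $c_0=1$ and all other $c_p$ equal to zero. This gives (i) and $\rho(D,d_i)=P_{ii}$.

The equivalence of (ii) and (iii) rests on the known structure of nonnegative projections (see Flor, 1969); we include the short argument. Under (ii), the orthogonal projector $R=I-P$ onto $\ker D$ has nonnegative entries. Permute it into irreducible diagonal blocks. No block is zero, because $\ker D$ contains a strictly positive vector. By the Perron–Frobenius theorem, the eigenvalue $1$ of each block is simple and has a positive eigenvector $\lambda$. The block is therefore $\lambda\lambda^{\mathrm T}/\|\lambda\|^2$, and its vectors form a minimal positive basis of their span. The dimensions of these spans add up to $|D|-\dim\ker D=n$, which proves (iii). Conversely, (iii) gives this block form of $R$, and hence (ii) and the value of $P_{ii}$. □

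For an example of failure take

$$D=[e_1\quad e_2\quad e_3\quad -e_1-e_2\quad -e_1-e_3],\qquad f(x)=(x_3)_+ .$$

Every iteration at the origin is unsuccessful and produces $g=(-2,1,5)^{\mathrm T}/8$. Thus $g^{\mathrm T}e_2=1/8$, whereas $f^\circ(0;e_2)=0$.

### 4.2 *Root systems*

For a nonzero vector $z$ in an inner product space, let

$$s_z(y)=y-2\frac{\langle y,z\rangle}{\langle z,z\rangle}z .$$

By a *root system* we mean a finite set $Z$ of nonzero vectors with $s_zZ=Z$ for all $z\in Z$. We impose no integrality condition, and a ray may contain several elements of $Z$.

Being balanced only says that certain centroids lie on a hyperplane. The following planar lemma upgrades this to symmetry. In it, norms and angles refer to the inner product of the plane. A finitely supported function $\mu$ on the plane is called balanced along the line $A=\mathbb Rz$ if $\sum_{y\in\ell}\mu(y)\langle y,z\rangle=0$ for every line $\ell\ne A$ parallel to $A$. We write $s_A=s_z$.

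**LEMMA 4.2** Let $Z$ be a finite set of nonzero vectors in a Euclidean plane, containing two vectors that are neither parallel nor orthogonal. If the indicator function $1_Z$ is balanced along $\mathbb Rz$ for every $z\in Z$, then $Z$ is a root system.

*Proof.* Call the lines $\mathbb Rz$, $z\in Z$, *axes*, and identify lines through the origin with their angles in $\mathbb R/\pi\mathbb Z$.

Let $\ell$ be parallel to an axis $A$, at distance $a>0$. For $y\in\ell$ let $\theta_y\in(-\pi/2,\pi/2]$ be the signed angle from $A$ to $\mathbb Ry$. Then $\|y\|=a/|\sin\theta_y|$. The component of $y$ along $A$ is $\pm a\cot\theta_y$, with a sign that is the same for all points of $\ell$. The hypothesis thus reads

$$\sum_{y\in Z\cap\ell}\cot\theta_y=0. \tag{4.1}$$

Each axis meets $\ell$ at most once. Moreover, if $y,y'\in\ell$ and $\|y'\|\ge\|y\|$, then $|\theta_{y'}|\le|\theta_y|$.

Scale $Z$ so that its least norm is $1$. Call an axis *short* if it contains a unit vector of $Z$. The $N$ short axes divide $\mathbb R/\pi\mathbb Z$ into $N$ open arcs, which we call *gaps*.

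*Step 1: an axis that is not short bisects its gap.* Suppose that the gap $(0,\gamma)$ contains axes, and let $\theta$ be the first of them. We claim that $\theta\ge\gamma/2$. As $\gamma\le\pi$, we may assume $\theta<\pi/2$.

Take a unit vector $y\in Z$ on the axis $0$, and let $\ell$ pass through $y$ parallel to the axis $\theta$. Then $\theta_y=-\theta$, and all points of $Z\cap\ell$ have angles in $[-\theta,\theta]$. Only $y$ has a negative angle, because no axis lies in $(0,\theta)$. Each point with a positive angle contributes at least $\cot\theta$ to (4.1). So there is exactly one such point, and it has angle $\theta$ and norm $1$. The axis $2\theta$ is therefore short, whence $2\theta\ge\gamma$.

The same argument from the other end shows that the last axis in the gap is at most $\gamma/2$. This completes the step. It also shows that $N\ge2$, since for $N=1$ the only possible axes would be two orthogonal lines.

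*Step 2: all gaps have the same length.* Otherwise some gap of least length $\gamma<\pi/N\le\pi/2$ is adjacent to a gap of length $\gamma'>\gamma$. Choose the origin and orientation of the angles so that these gaps are $(-\gamma,0)$ and $(0,\gamma')$.

Let $\ell$ be parallel to the axis $0$ and pass through a unit vector of $Z$ on the axis $-\gamma$. All points of $Z\cap\ell$ have angles in $[-\gamma,\gamma]$. By Step 1, the only possible angles are $-\gamma$, $-\gamma/2$ and $\gamma'/2$. The first occurs, so by (4.1) the last occurs too, and

$$\cot(\gamma'/2)=\cot\gamma\qquad\text{or}\qquad\cot(\gamma'/2)=\cot\gamma+\cot(\gamma/2).$$

The second equality contradicts $\gamma'>\gamma$. The first gives $\gamma'/2=\gamma$, so the point with this angle has norm $1$. That places a short axis inside a gap, which is again a contradiction.

*Step 3: a local reflection rule.* Let $\omega=\pi/m$ with an integer $m\ge3$. Let $\mu$ take values in $\{0,1,2\}$ and be supported on finitely many nonzero points of the lines with angles in $\omega\mathbb Z$. Let $y$ have least norm in the support. Suppose that $\mu$ is balanced along the line $A$ obtained by turning $\mathbb Ry$ through $\eta\in\{\omega,2\omega\}$. We claim that

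$$\mu(s_Ay)=\mu(y). \tag{4.2}$$

Note that $s_Ay$ is the rotation of $y$ through $\pi+2\eta$.

If $A\perp y$, there is nothing to prove. Otherwise consider the line through $y$ parallel to $A$, on which $|\theta_y|$ is $\omega$ or $2\omega$. If $|\theta_y|=\omega$, the support meets this line only within $\{y,s_Ay\}$, and (4.2) follows. If $|\theta_y|=2\omega<\pi/2$, only the angles $\pm\omega,\pm2\omega$ can occur. Hence

$$i\cot\omega+j\cot2\omega=0$$

for integers $i,j$ with $|j|=|\mu(y)-\mu(s_Ay)|\le2$. Since $\cot\omega=2\cot2\omega+\tan\omega>2\cot2\omega>0$, we get $i=j=0$. This proves (4.2).

*Step 4: the axes are equally spaced.* Put $\omega=\pi/(2N)$. By Steps 1 and 2, we may assume that the short axes are the even multiples of $\omega$ and that all other axes are odd multiples. The reflections $s_A$, with $A$ short, generate a dihedral group $G_0$ whose rotations are the multiples of $4\omega$.

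The function $\mu=1_Z+1_{-Z}$ is even and balanced along the short axes. Let $y$ have least norm in its support.

If $y$ lies on an odd multiple of $\omega$, apply (4.2) with $\eta=\omega$. By evenness, rotating $y$ through $2\omega$ preserves the value of $\mu$. Repeating this reaches every point of the same norm on the odd multiples, and so the whole orbit $G_0y$.

If $y$ lies on an even multiple, take $\eta=2\omega$. Then rotating $y$ through $4\omega$ preserves the value of $\mu$. Since $s_y\in G_0$ and $s_yy=-y$, the orbit $G_0y$ consists of the rotations of $\pm y$ through multiples of $4\omega$. So $\mu$ is constant on this orbit as well.

The restriction of $\mu$ to the smallest circle meeting its support is therefore $G_0$-invariant, and hence balanced along the short axes. After subtracting it, we have a function with the same properties relative to the same $N$ lines. Repeating the argument shows that $\mu$ is $G_0$-invariant. Since $G_0$ permutes the gaps transitively, either every bisector is an axis or none is. Thus the axes are exactly the multiples of $\pi/m$, with $m=N$ or $m=2N$. By hypothesis $m\ge3$.

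*Step 5: conclusion.* Now put $\omega=\pi/m$ and $\mu=1_Z$, and let $G$ be generated by the reflections $s_A$ for all $m$ axes. By (4.2), the finite set $Z_1$ of points of least norm is invariant under the rotations through $\pi+2\omega$ and $\pi+4\omega$. It is then invariant under those through $2\omega$ and $\pi$.

The $G$-orbit of a point $y$ on an axis consists of the rotations of $\pm y$ through multiples of $2\omega$. Hence $Z_1$ is $G$-invariant, and $1_{Z\setminus Z_1}$ is still balanced along all $m$ lines. Removing one circle at a time shows that $Z$ is $G$-invariant. □

**THEOREM 4.3** Let $D$ be a finite set of distinct nonzero vectors spanning $\mathbb R^n$, and let reflections refer to $\langle x,y\rangle=x^{\mathrm T}(DD^{\mathrm T})^{-1}y$. The following are equivalent.

(i) $D$ is residual-free.

(ii) $s_d(e)\in D$ whenever $d,e\in D$ are not parallel.

(iii) $D$ is a direct sum of sets, each of which is contained in a line through the origin or is an injective linear image of a root system.

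If $D=-D$, these conditions are also equivalent to $D$ being residual-free at unsuccessful iterations.

*Proof.* (i)$\Rightarrow$(iii). Let $D'$ consist of the $d\in D$ for which some $e\in D$ is neither parallel nor orthogonal to $d$. Since $D$ is balanced along all its elements, Lemma 4.2 applies to $D\cap\operatorname{span}\{d,e\}$ for every such pair.

Fix $d\in D'$. The lemma shows that $s_d$ maps into $D$ every such $e$, and also every element of $D\cap\mathbb Rd$. The remaining elements are orthogonal to $d$ and are fixed. So $s_dD=D$. An isometry preserving $D$ preserves $D'$, and therefore $D'$ is a root system or is empty. The elements of $D\setminus D'$ lie on lines orthogonal to one another and to $D'$. This proves (iii).

(iii)$\Rightarrow$(ii). In a basis adapted to the direct sum, $M$ is block diagonal, so different summands are orthogonal. This settles the case of $d$ in a one-dimensional summand. For any other $d$, let $Q$ act on the span of its summand as the reflection inherited from the root system, and as the identity on the other spans. Then $Q$ permutes $D$, so $QMQ^{\mathrm T}=M$. Thus $Q$ is an isometry of $\langle\cdot,\cdot\rangle$ that fixes a hyperplane and sends $d$ to $-d$. It follows that $Q=s_d$.

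(ii)$\Rightarrow$(i). Let $\ell$ be parallel to $d\in D$, with $0\notin\ell$. The map $s_d$ permutes $D\cap\ell$ and changes the sign of $\langle\cdot,d\rangle$. Hence $D$ is balanced along $d$.

Finally, $D=-D$ implies $\sigma_{-p}=-\sigma_p$, so in that case subbalanced and balanced mean the same. □

Two examples delimit the theorem. First, the columns must be distinct for (i) to imply (ii). Take $\pm e_1,\pm e_2,\pm(e_1-e_2)$ in $\mathbb R^2$, with $\pm e_1$ listed twice. Then $M^{-1}$ is proportional to $\left[\begin{smallmatrix}2&1\\1&3\end{smallmatrix}\right]$ and the matrix is balanced along every column, although $s_{e_2}(e_1)=e_1-\frac23e_2$ is not a column.

Second, the last assertion fails without symmetry, even apart from positive bases. For

$$D=[e_1\quad e_2\quad e_2-2e_1\quad e_1-2e_2]$$

we have $M^{-1}=\frac1{10}\left[\begin{smallmatrix}3&2\\2&3\end{smallmatrix}\right]$. The only positive inner product between different columns is $\langle e_1,e_2\rangle=1/5$. On the two lines concerned it is outweighed by $\langle e_2-2e_1,e_1\rangle=\langle e_1-2e_2,e_2\rangle=-2/5$. This positive spanning set is thus residual-free at unsuccessful iterations, but it is not residual-free.

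## 5. Consequences for two algorithms

### 5.1 *Generalized pattern search*

In GPS only finitely many direction sets $E_k$ can occur, so every limit point of the simplex gradients arises from a fixed one. The results of Section 4 then apply directly. For a nonsingular matrix $B=[b_1\ \cdots\ b_n]$, Theorem 4.1 gives the optimal constants

$$\rho=\frac12\ \text{ for }[B\ \ {-B}],\qquad \rho=\frac n{n+1}\ \text{ for }\Big[B\ \ {-\textstyle\sum_i b_i}\Big]. \tag{5.1}$$

For these bases, (1.2) itself can also be read from (1.1), on observing that both $R$ and $\delta_k$ are nonnegative.

Root systems give estimates in many more directions. An integer example, with $n(n+1)$ elements, is the following linear image of the system $A_n$:

$$D=\{\pm e_i\}\cup\{e_i-e_j:i\ne j\}.$$

Along any sampling sequence that uses all of $D$, successful or not, every limit point satisfies

$$-f^\circ(x_*;-d)\le g^{\mathrm T}d\le f^\circ(x_*;d)\qquad\text{for all }d\in D .$$

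For $n\ge2$ the projector $R$ has negative entries, so the residual in (1.1) can be negative even at unsuccessful iterations. By symmetry $P_{ii}=n/|D|=1/(n+1)$, and Lemma 2.1 gives $\rho=n/(n+1)$.

There is a limit to such constructions. Suppose that $n\ge3$ and that $D$ is residual-free and not a direct sum of two nonempty sets. By Theorem 4.3 and the classification of finite reflection groups (Humphreys, 1990, Chapter 2), its directions are, up to a linear map, those of $A_n$, $B_n$, $D_n$, $E_6$, $E_7$, $E_8$, $F_4$, $H_3$ or $H_4$. There are then at most $\max\{2n^2,240\}$ of them.

### 5.2 *Mesh adaptive direct search*

The LTMADS method of Audet & Dennis (2006) uses bases of the two forms in (5.1), with $B$ varying between iterations. Its poll sets are $\Lambda$-poised (Custódio *et al.*, 2008, Section 5.2). When the refining directions are dense, deleting the residual yields a subgradient without any differentiability assumption.

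**COROLLARY 5.1** Consider a refining subsequence converging to $x_*$, with $f$ Lipschitz continuous near $x_*$. Suppose that the $D_k$ all have the same one of the two forms in (5.1), and let $\rho$ be the corresponding constant. Suppose also that the sample sets $S_k=\alpha_kD_k$ are $\Lambda$-poised and that $\Delta_k\to0$.

(a) If $d_k\in D_k$, and $d_k/\|d_k\|\to v$ and $\nabla_sf(x_k)\to g$ along a common subsequence, then $g^{\mathrm T}v\le\rho f^\circ(x_*;v)$.

(b) If the refining directions are dense in the unit sphere, some convex combination of at most $n+1$ limit points of the simplex gradients belongs to $\rho\,\partial f(x_*)$, and this set is contained in $\partial f(x_*)$.

*Proof.* (a) We have $S_k^{\mathrm T}\nabla_sf(x_k)=P_k\delta_k$. By Theorem 4.1, the matrix $P_k$ has diagonal entries $\rho$ and nonpositive entries elsewhere. Since $\delta_k\ge0$,

$$\nabla_sf(x_k)^{\mathrm T}\frac{d_k}{\|d_k\|}\le\rho\,\frac{f(x_k+\alpha_kd_k)-f(x_k)}{\alpha_k\|d_k\|}.$$

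Taking upper limits and using Lipschitz continuity proves (a).

(b) By density and continuity, $f^\circ(x_*;\cdot)\ge0$. Hence $0\in\partial f(x_*)$ and $\rho\,\partial f(x_*)\subseteq\partial f(x_*)$.

Poisedness and Lipschitz continuity make the simplex gradients bounded, so their set $\mathcal G$ of limit points is nonempty and compact. If $\operatorname{conv}\mathcal G$ did not meet $\rho\,\partial f(x_*)$, strict separation would give a unit vector $v$ with

$$\min_{g\in\mathcal G}g^{\mathrm T}v>\rho f^\circ(x_*;v).$$

Both sides are continuous in $v$, so we could take $v$ to be a refining direction. A limit point of the simplex gradients along its subsequence would then contradict (a). Carathéodory's theorem gives the number $n+1$. □

## 6. Concluding remarks

Whether the residual in (1.1) can be deleted for all locally Lipschitz functions is decided by the finitely many numbers $\sigma_p$. They must vanish if nothing is known about the iterations, and they must be nonpositive if the iterations are unsuccessful. In the second case (2.3) is the best constant. Imposing the first condition in every poll direction leads to root systems. Among positive bases, the second leads to direct sums of minimal ones.

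For positive spanning sets that are neither positive bases nor symmetric, our test at unsuccessful iterations remains exact, but we have not given a structural classification. The last example of Section 4 shows that further sets occur. The functions of Theorem 3.4 are in general nonconvex, so weaker conditions may suffice for convex objectives. Theorem 4.1 rules this out for positive bases at unsuccessful iterations.
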